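\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\alt}[1]{\widetilde{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Identifying Concepts by Rational Inversion:\\ A Short Proof for $n+2$ Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concepts that are encoded linearly in a latent space can be recovered from nonlinear observations if the data come from sufficiently diverse environments. Rajendran, Buchholz, Aragam, Sch\"olkopf and Ravikumar proved that $n+2$ environments suffice for $n$ atomic concepts. In this work, we give a short algebraic proof of their theorem. We show that the concept values are rational functions of the log-odds between environments. Two models that fit the data are therefore related by a rational map, and a comparison of denominators and degrees shows that this map can only permute, rescale and shift the concepts.
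\end{abstract}

\section{Introduction}

A learned concept can only be interpreted reliably if the data determine it. Rajendran et al.~\cite{rajendran} established a guarantee of this kind for concepts that are linear functions of a latent vector, observed through an unknown nonlinear map. Each of their environments is obtained from a base distribution by conditioning on noisy measurements of some concepts. The number of environments they need depends only on the number $n$ of atomic concepts.

Two kinds of proof are known in this setting. With $2n+1$ environments, the concept values are affine functions of the observable log-odds, and identifiability follows by comparing degrees \cite[Appendix A.1]{rajendran}. With $n+2$ environments there are in general too few log-odds for this. The existing proofs \cite{rajendran,duffy} then take an indirect route. They first reconstruct the parameters of the environments from the minimizers or stationary points of combinations of log-odds, and only afterwards turn to the concepts.

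In this work, we show that the direct route still works with $n+2$ environments if one allows division. The log-odds provide $n+1$ polynomials in $n$ unknowns, so they satisfy a polynomial relation. Differentiating this relation expresses each unknown as a \emph{rational} function of the log-odds. The degree comparison needs only one extra observation to handle rational functions.

The paper makes two contributions.
\begin{enumerate}
\item We prove the main theorem of \cite{rajendran} from two elementary lemmas on polynomials. The parameters of the environments are read off at the end and need no separate reconstruction.
\item The same proof works under weaker hypotheses. It allows any base density and any noise variances, never differentiates the mixing function, and needs a single diversity assumption on just one of the two models being compared.
\end{enumerate}

\section{Related work}

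\paragraph{Identifiability of concepts}
The model and the theorem are due to Rajendran et al.~\cite{rajendran}. The closest later work, and the simplest earlier proof we know of, is that of Duffy, Fredriksson, O'Riordan and Gilligan-Lee~\cite{duffy}. Using stationary points, they showed that the second diversity assumption of \cite{rajendran} can be removed, so this improvement is theirs. Their theorem is stated for exactly $n+2$ environments and for two smooth models that both have $n$ concepts and both satisfy the first diversity assumption. We compare the proofs in Appendix~\ref{app:compare}.

\paragraph{Nonlinear ICA}
Equating log-density ratios is the usual first step in identifiability proofs with auxiliary variables \cite{hyvarinen,khemakhem}; see \cite{yi} for a general framework. Our comparison of degrees and mixed terms is the argument of Sorrenson et al.~\cite{sorrenson}, also used in \cite{kivva} and \cite[Appendix A.1]{rajendran}. The linear combinations of log-odds that we work with appear in Step~5 of \cite[Appendix A.2]{rajendran}.

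\paragraph{Elimination theory}
Recovering coordinates from the derivatives of an eliminating polynomial is a classical idea that goes back to Kronecker; see \cite{giusti}. Our Lemma~\ref{lem:inverse} is in this spirit. We remove denominators by the textbook argument that a unique factorization domain is integrally closed \cite[Chapter 5]{atiyah}. Both arguments are given in full.

\section{Setup}

This section recalls the framework of \cite{rajendran}.

\subsection{Generative model}

An observation has the form $X=f(Z)\in\RR^{d_x}$, where $Z\in\RR^{d_z}$ is latent.

\begin{assumption}[Mixing function]\label{as:mixing}
The map $f:\RR^{d_z}\to\RR^{d_x}$ is a differentiable injection.
\end{assumption}

\begin{definition}[Concepts and atoms]
A concept is given by a matrix $A$ with $d_z$ columns, and its value at an observation $x$ is $Af^{-1}(x)$. A valuation is a target $b$ for this value. Concepts with a single row are called atoms.
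\end{definition}

We consider concepts $A^1,\dots,A^m$ with valuations $b^1,\dots,b^m$, one for each environment $e\in[m]$.

\begin{assumption}[Independent atoms]\label{as:atoms}
There are linearly independent $a_1,\dots,a_n\in\RR^{d_z}$ and sets $S^1,\dots,S^m$ with union $[n]$ such that the rows of $A^e$ are the $a_i^\top$ with $i\in S^e$, in some order.
\end{assumption}

For $i\in S^e$, we write $b_{ei}$ for the entry of $b^e$ that belongs to the row $a_i^\top$.

\subsection{Data distributions}

The base dataset is $X^0=f(Z^0)$, where $Z^0$ has an arbitrary Lebesgue density $p$.

\begin{definition}[Concept conditional distribution]
The dataset of environment $e$ is $X^e=f(Z^e)$, where, for given noise densities $q_{ei}$, the vector $Z^e$ has density
\begin{equation}\label{eq:conditional}
p^e(z)\propto p(z)\prod_{i\in S^e}q_{ei}\big(\langle a_i,z\rangle-b_{ei}\big).
\end{equation}
\end{definition}

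\begin{assumption}[Gaussian noise]\label{as:gauss}
Each $q_{ei}$ is the density of $N(0,\sigma_{ei}^2)$ for some $\sigma_{ei}>0$.
\end{assumption}

The theorem in \cite{rajendran} concerns the case $\sigma_{ei}=\sigma$. By a \emph{model} we mean a choice of all the above objects, including $d_z$ and $n$, that satisfies Assumptions~\ref{as:mixing}--\ref{as:gauss}. Tildes mark the objects of a second model.

\begin{definition}[Identifiability]\label{def:ident}
The concepts of a model are identifiable if, for every second model that yields the same laws of $X^0,\dots,X^m$, there are a vector $w\in\RR^{d_z}$, a linear map $R:\RR^{\alt d_z}\to\RR^{d_z}$, permutation matrices $P^e$ and invertible diagonal matrices $\Lambda^e$ such that, for all $e$,
\begin{gather}
\alt A^e\alt f^{-1}(x)=\Lambda^eP^eA^e\big(f^{-1}(x)+w\big),\label{eq:ident1}\\
\alt A^e=P^eA^eR,\qquad \alt b^e=\Lambda^eP^e(b^e+A^ew).\label{eq:ident2}
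\end{gather}
Here \eqref{eq:ident1} is required for almost every $x$ under the law of $X^0$.
\end{definition}

\section{Main Result}

The environment-concept matrix $M\in\RR^{m\times n}$ and the environment-valuation matrix $B\in\RR^{m\times n}$ have entries
\[
M_{ei}=1/\sigma_{ei}^2,\qquad B_{ei}=b_{ei}/\sigma_{ei}^2\qquad\text{for } i\in S^e,
\]
and all their other entries are zero.

\begin{assumption}[Environment diversity]\label{as:div}
We have $\operatorname{rank}M=n$, and some $v\in\RR^m$ satisfies $v^\top M=0$ and $(v^\top B)_i\neq0$ for every $i\in[n]$.
\end{assumption}

The smallest case is $m=n+1$, which gives $n+2$ environments when the base dataset is counted.

\begin{theorem}\label{thm:main}
Let a model satisfy Assumption~\ref{as:div}. Then its concepts are identifiable, and every second model with the same laws has $\alt n=n$ atoms. Whenever $\alt f^{-1}\circ f$ is a homeomorphism between the latent spaces, \eqref{eq:ident1} holds at every $x\in f(\operatorname{supp}p)$, and one can take $R=T^{-1}$ for an invertible linear map $T$.
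\end{theorem}

\begin{remark}\label{rem:source}
This contains \cite[Theorem 1]{rajendran}, whose second diversity assumption we do not need. That paper treats $f$ and $\alt f$ as parametrizations of one data manifold, with a differentiable transition map, and works with $\ln p$ on all of $\RR^{d_z}$. Under these conventions the last sentence of Theorem~\ref{thm:main} gives its conclusion for every $x$. Without them the pointwise statement can fail. Also, the definition in \cite{rajendran} prints $b^e-A^ew$ in \eqref{eq:ident2}, which is a sign misprint. Appendix~\ref{app:conventions} verifies both points.
\end{remark}

The complete proof is in Appendix~\ref{app:proofs}, and its outline is as follows. Let $U$ and $\alt U$ be the values that the two models assign to their atoms. The log-odds are $g(U)=\alt g(\alt U)$ for quadratic maps $g,\alt g$ without mixed terms. Diversity gives $g$ a rational left inverse, so $U=\psi(\alt U)$ for a rational map $\psi$. Since $M$ has rank $n$, each $\psi_i^2$ is an affine function of $\psi$ plus a quadratic without mixed terms. This leaves no room for $\psi_i$ to have a denominator, a degree above one, or more than one variable.

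\section{Conclusion}

We have shown that the comparison of degrees which identifies $n$ concepts from $2n+1$ environments also identifies them from $n+2$, once linear inversion of the log-odds is replaced by rational inversion. The argument depends on having more log-odds than atoms. It therefore does not address whether $n+1$ environments suffice under other assumptions, a question raised in \cite[Remark 2]{rajendran}.

\appendix

\section{Proof of the main result}\label{app:proofs}

Appendix~\ref{app:warmup} illustrates the idea on an example. Appendix~\ref{app:main} states two lemmas and deduces the theorem, and Appendix~\ref{app:lemmas} proves the lemmas. We use two standard facts about real polynomials: they factor uniquely into irreducibles, and a nonzero polynomial vanishes only on a Lebesgue null set.

\subsection{Warm-up with two atoms}\label{app:warmup}

Take unit variances, $S^1=\{1\}$, $S^2=\{2\}$, $S^3=\{1,2\}$, and valuations $0$, $0$, $(1,1)$. Up to constants, the log-odds are combinations of
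\[
y_0=u_1+u_2,\qquad y_1=u_1^2,\qquad y_2=u_2^2,\qquad\text{where } u_i=\langle a_i,z\rangle,
\]
and conversely. No affine function of $y_0,y_1,y_2$ equals $u_1$. However,
\[
u_1=\frac{y_0^2+y_1-y_2}{2y_0}.
\]
Lemma~\ref{lem:inverse} shows that there is always a formula of this kind.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

A \emph{separable quadratic} is a polynomial of degree at most two with no mixed term, that is, no product of two different variables. We say that $y=(y_0,\dots,y_n):\RR^n\to\RR^{n+1}$ is in \emph{standard form} if
\[
y_0(u)=\ell_0(u),\qquad y_i(u)=u_i^2+\ell_i(u)\quad(i\in[n]),
\]
where $\ell_0,\dots,\ell_n$ are affine and every $u_i$ has a nonzero coefficient in $\ell_0$.

\begin{lemma}[Rational inverse]\label{lem:inverse}
Let $y$ be in standard form. For each $i\in[n]$ there are polynomials $N_i,D_i$ such that $D_i\circ y$ is not the zero polynomial and $u_i\,D_i(y(u))=N_i(y(u))$ for all $u$.
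\end{lemma}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $y$ be in standard form, and let $\psi=(\psi_1,\dots,\psi_n)$ consist of real rational functions in any number of variables. If $y_i\circ\psi$ is a separable quadratic for every $i\in[n]$, then each $\psi_i$ is affine and involves at most one variable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a second model with the same laws. Put $h(x)=(\langle a_i,f^{-1}(x)\rangle)_{i\in[n]}$ and $U=h(X^0)$, and define $\alt h$ and $\alt U=\alt h(X^0)$ likewise.\footnote{A continuous injection on a Euclidean space maps closed sets to $\sigma$-compact sets, so its image and its inverse are Borel. The point $X^0$ lies in the images of both $f$ and $\alt f$ almost surely.} In each model the atoms are linearly independent, so $U$ and $\alt U$ have Lebesgue densities on $\RR^n$ and $\RR^{\alt n}$.

\paragraph{Step 1: Equating the log-odds.}
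By \eqref{eq:conditional}, the law of $X^e$ has density $\exp(-g_e\circ h)$ with respect to the law of $X^0$, where
\begin{equation}\label{eq:g}
g_e(u)=\sum_{i\in S^e}\frac{(u_i-b_{ei})^2}{2\sigma_{ei}^2}+c_e
=\sum_{i=1}^n\Big(\tfrac12M_{ei}u_i^2-B_{ei}u_i\Big)+c_e'
\end{equation}
for constants $c_e,c_e'$. The same holds in the second model. Densities are unique, so with $g=(g_e)_{e\in[m]}$ we have
\begin{equation}\label{eq:key}
g(U)=\alt g(\alt U)\quad\text{almost surely.}
\end{equation}
Take $v$ from Assumption~\ref{as:div} and a left inverse $M^+$ of $M$, and set
\[
K=\begin{pmatrix}v^\top\\ 2M^+\end{pmatrix},\qquad y=Kg,\qquad \alt y=K\alt g.
\]
Then $y$ is in standard form, and the components of $\alt y$ are separable quadratics.

\paragraph{Step 2: Identifiability of the atoms.}
Apply Lemma~\ref{lem:inverse} to $y$. Since $U$ has a density, $D_i(\alt y(\alt U))=D_i(y(U))\neq0$ almost surely. Hence $\psi_i=(N_i\circ\alt y)/(D_i\circ\alt y)$ is a well-defined rational function, and $U=\psi(\alt U)$ almost surely. By \eqref{eq:key}, the rational map $g\circ\psi-\alt g$ vanishes at $\alt U$ almost surely. Since $\alt U$ has a density,
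\begin{equation}\label{eq:identity}
g\circ\psi=\alt g\quad\text{identically.}
\end{equation}
In particular $y\circ\psi=\alt y$, so by Lemma~\ref{lem:rigid} each $\psi_i$ is affine in at most one variable.

No $\psi_i$ is constant and no two share a variable, because otherwise $U$ would lie in a fixed affine hyperplane almost surely. Every variable occurs in some $\psi_i$, because it occurs in $\alt g$ by Assumption~\ref{as:atoms}. Therefore $\alt n=n$, and
\begin{equation}\label{eq:affine}
\psi_i(\alt u)=\alt u_{\pi(i)}/\lambda_i-\tau_i,
\qquad\text{so}\qquad
\alt U_{\pi(i)}=\lambda_i(U_i+\tau_i)\quad\text{almost surely,}
\end{equation}
for a permutation $\pi$ and real numbers $\lambda_i\neq0$ and $\tau_i$.

\paragraph{Step 3: Reading off the parameters.}
By \eqref{eq:g}, \eqref{eq:identity} and \eqref{eq:affine},
\[
\alt g_e(\alt u)=\sum_{i\in S^e}\frac{\big(\alt u_{\pi(i)}-\lambda_i(b_{ei}+\tau_i)\big)^2}{2\lambda_i^2\sigma_{ei}^2}+c_e.
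\]
Comparing coefficients gives $\alt S^e=\pi(S^e)$ and $\alt b_{e\pi(i)}=\lambda_i(b_{ei}+\tau_i)$. By linear independence, we can choose $w$ and $R$ with $\langle a_i,w\rangle=\tau_i$ and $R^\top a_i=\alt a_{\pi(i)}$ for all $i$. Let $P^e$ move the row of $a_i$ in $A^e$ to the position of $\alt a_{\pi(i)}$ in $\alt A^e$, and let $\Lambda^e$ have the entry $\lambda_i$ at that position. Then \eqref{eq:ident1} and \eqref{eq:ident2} hold row by row.

Finally, suppose that $\alt f^{-1}\circ f$ is a homeomorphism. With $x=f(z)$, both sides of \eqref{eq:ident1} are continuous in $z$, so they agree on the whole support of the law of $Z^0$. Homeomorphic Euclidean spaces have the same dimension, so extending both families of atoms to bases lets us choose $R$ invertible.
\end{proof}

\subsection{Remaining proofs}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:inverse}]
There is a nonzero polynomial $F(t_0,\dots,t_n)$ with $F\circ y=0$. Indeed, on polynomials of degree at most $d$, the linear map $F\mapsto F\circ y$ goes from a space of dimension $\binom{d+n+1}{n+1}$ to one of dimension $\binom{2d+n}{n}$, which is smaller for large $d$. Choose such an $F$ of least degree and write $F_k=\partial F/\partial t_k$. Differentiating $F\circ y=0$ with respect to $u_i$ gives
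\begin{equation}\label{eq:chain}
2u_i\,F_i(y(u))=-\sum_{k=0}^n\frac{\partial\ell_k}{\partial u_i}\,F_k(y(u)).
\end{equation}
The $\partial\ell_k/\partial u_i$ are constants, so this is the required identity with $D_i=2F_i$, provided that $F_i\circ y\neq0$.

Suppose that $F_i\circ y=0$. Then $F_i=0$ by minimality, so $F$ does not involve $t_i$. Because $u_i$ occurs in $\ell_0$, we may use $y_0$ and the $u_k$ with $k\neq i$ as affine coordinates on $\RR^n$. In these coordinates, each monomial of $F$ becomes
\[
y_0^{\alpha_0}\prod_{k\in[n]\setminus\{i\}}y_k^{\alpha_k}
=y_0^{\alpha_0}\prod_{k\in[n]\setminus\{i\}}u_k^{2\alpha_k}+\text{terms of lower degree}.
\]
Different exponents $\alpha$ give different leading monomials, so those of highest degree cannot cancel. This contradicts $F\circ y=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
By hypothesis, $\psi_i^2=Q_i-\ell_i(\psi)$ for separable quadratics $Q_i$. Write $\psi_i=H_i/D$, where the polynomials $H_1,\dots,H_n,D$ have no common nonconstant factor. Multiplying by $D^2$ shows that $D$ divides every $H_i^2$. An irreducible factor of $D$ would then divide every $H_i$. So $D$ is constant, and the $\psi_i$ are polynomials.

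If $d$ is their largest degree, the equation for a $\psi_i$ of degree $d$ gives $2d\le\max(2,d)$. So all $\psi_i$ are affine. Now $Q_i-\ell_i(\psi)$ has no mixed term, whereas $\psi_i^2$ would have one if $\psi_i$ involved two variables.
\end{proof}

\section{Comparison to earlier results}\label{app:compare}

Nothing in this appendix is needed for the proof.

\subsection{Differences between the proofs}

The proof in \cite{rajendran} normalizes both models, recovers $M$ from the dimensions of sets of minimizers by an induction, and recovers $B$ by nested minimization. It then identifies the concepts through the kernel of a Jacobian. A further lemma on equivalence of representations undoes the normalization.

The proof in \cite{duffy} studies the stationary points of $\omega^\top g$ as the weight $\omega$ varies, in five steps. It recovers the directions of the columns of $M$ from the closure of the set of weights that have no stationary point. It recovers each column of $B$, up to scale and modulo the matching column of $M$, from the exceptional weights in that closure. It then derives the affine relation at stationary points, proves by an adjugate computation that these are dense in concept space, and passes to all observations through the constant rank theorem.

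Our proof needs no preliminary recovery of $M$ or $B$, no analysis of the space of weights, and no calculus on the data manifold. Its only derivative is the polynomial identity \eqref{eq:chain}, which can be read as the stationarity equation of \cite{duffy} for the single weight $\omega=K^\top\nabla F(y(u))$. This weight is a polynomial in the observable log-odds, so the equation already solves for $u$. Steps~1 and~2 use neither the signs nor the zero pattern of $M$, and so they also apply to the contrast matrices of \cite{duffy}.

\subsection{Conventions in the statement}\label{app:conventions}

\paragraph{The sign of the shift}
The translation $\alt Z=Z+w$, with $\alt A^e=A^e$ and $\alt f(z)=f(z-w)$, preserves the data when $\alt b^e=b^e+A^ew$. Thus \eqref{eq:ident1} and \eqref{eq:ident2} must carry the same sign. The last display of \cite[Appendix A.1]{rajendran} also has the plus sign.

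\paragraph{Almost every point versus every point}
If $p$ vanishes on a ball, we can compose $f$ with any diffeomorphism that is the identity outside the ball, without changing the data. So \eqref{eq:ident1} cannot be required outside the support.

Continuity of the transition cannot be dropped from the pointwise statement either. Let
\[
f(s,t)=\Big(s+\frac1{1+t^2},\ \frac{t}{1+t^4},\ \frac{t^3}{1+t^4}\Big),\qquad
\alt f(s,t)=\Big(s+\frac{t^2}{1+t^2},\ \frac{t^3}{1+t^4},\ \frac{t}{1+t^4}\Big).
\]
These are smooth injections with the same image, and $\alt f(s,t)=f(s,1/t)$ for $t\neq0$. In both models, let $s$ be standard Gaussian and $t$ an independent standard Cauchy variable. Take $s$ as the only atom, with two environments of unit variance and distinct valuations. Assumptions~\ref{as:mixing}--\ref{as:div} hold, and the data agree because $1/t$ is again standard Cauchy. The two concept values coincide off the null line $\RR\times\{(0,0)\}$, but they differ by $1$ on it.

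\end{document}
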